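# Stochastic Planning Is Polynomial in the Number of Affordable Plans

Claude

*Autonomous unpublished manuscript*

## Abstract

Options and affordances reduce the number of courses of action that an agent has to consider. In a deterministic world, planning then amounts to searching the tree of affordable plans. In a stochastic world with many states, general planners pay exponentially for the depth of this tree, however few branches it has. We prove that this cost can be avoided. If searching the affordable plans once, with one sampled outcome per option, visits $N$ states on average, then $(N/\varepsilon)^{O(1)}$ calls to the partial model suffice for $\varepsilon$-optimal closed-loop control. The exponent is an absolute constant, and no assumption is made on the number of states, the shape of the tree or the value function. Conversely, whenever some planner solves all tasks in an environment cheaply, a small affordance set nearly preserves the value of all of them. Finally, we show that a soft preference over options, even one close in likelihood ratio to an optimal policy, admits no such polynomial guarantee.

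## 1 Introduction

An agent that acts for a long time in a large world can examine only a few of the plans open to it. Options (Sutton et al., 1999) reduce how often it has to choose. Affordances (Gibson, 1977; Khetarpal et al., 2020) reduce how many alternatives each choice offers. Khetarpal et al. (2021) combined the two in temporally abstract partial models, which predict the outcome of an option only where it is affordable, and argued that such models make planning cheaper.

Their sample complexity bound is proportional to the number of affordable state-option pairs. It therefore grows with the state space, and they name large problems as a direction for future work. In such problems, affordances reduce a different quantity: the number of plans that can be pursued from the current state. This number governs the cost of deterministic search. Does it also govern the cost of planning under uncertainty?

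There is reason for doubt. The best branch of one sampled search tree may simply be the luckiest. Removing luck requires averaging over outcomes before each choice, and these averages nest. Sparse sampling (Kearns et al., 2002) thus costs an amount exponential in the number of successive choices. Affordances can produce trees that are deep, thin and irregular. An option that may be interrupted at any step, for example, creates a long sequence of choices but few plans.

In this paper we show that the answer is nevertheless yes, for every partial model.

**Key Contributions.** We define the size $N$ of an affordance set as the expected size of one sampled search tree (Sec. 3). We give a planner whose cost is polynomial in $N$ and $1/\varepsilon$ (Sec. 4.1). We prove a converse for every environment, so that the smallest nearly lossless affordance set determines, up to a polynomial, the cost of planning for arbitrary tasks (Sec. 4.2). We then prove a superpolynomial lower bound for soft affordances, which separates them from affordance sets in stochastic environments (Sec. 4.3).

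## 2 Background

**Semi-Markov Decision Process (SMDP).** There is a countable set of states, a start state $s_0$, and a finite set of options at each state. Executing option $o$ in state $s$ leads to $s'\sim P(\cdot\mid s,o)$. We let the state record the whole history, which accommodates random durations, discounting and non-Markov dynamics. An episode has at most $K$ decisions and ends in a *final* state $s$ with return $G(s)\in[0,1]$. A *task* is a choice of $G$.

**Intents and Affordances.** In the framework of Khetarpal et al. (2021), an intent specifies a distribution $P_I(\cdot\mid s,o)$ over the trajectories of an option. An affordance set $\mathcal{AF}$ is a set of pairs $(s,o)$ on which $P_I$ is within total variation distance $\zeta$ of $P$. We write $\mathcal{AF}(s)$ for the options affordable at $s$.

**Partial Models.** The partial model is the SMDP with transitions $P_I$ and option sets $\mathcal{AF}(s)$. A non-final state with no affordable option ends the episode with return $0$. The optimal values of the partial model are $V^*$ and $Q^*$.

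**Planners.** A planner acts online. Before each decision it may call the model at any affordable pair $(s,o)$ whose state it has already seen. A call returns a sampled successor, its affordable options, and its return if it is final. The *cost* of a planner is its expected number of calls per episode. It is *$\varepsilon$-optimal* if its expected return is at least $V^*(s_0)-\varepsilon$. Our lower bounds also hold for planners that know the transition probabilities and may call the model at any pair.

## 3 The Size of an Affordance Set

### 3.1 Trajectory Trees

We use the trajectory trees of Kearns et al. (1999), restricted to affordable options.

**Definition 1** (Size): *The trajectory tree $\mathcal T(s)$ has root $s$. Each node has one independently sampled successor for each of its affordable options. We put $\operatorname{size}(s)=\mathbb E|\mathcal T(s)|$, so that*
$$\operatorname{size}(s)=1+\sum_{o\in\mathcal{AF}(s)}\mathbb E_{s'\sim P_I(\cdot\mid s,o)}\operatorname{size}(s').\tag{1}$$
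*The size of $\mathcal{AF}$ is $\operatorname{size}(s_0)$.*

The nodes of the tree are the affordable plans, complete or unfinished, under one draw of the outcomes. With deterministic intents, the size is the cost of exhaustive search. It can be small even when $\mathcal{AF}$ is infinite.

### 3.2 Budgets

The planner will first impose a deterministic bound on the tree.

**Definition 2** (Budgeted Model): *A partial model is budgeted if every state and affordable pair carries an observable number $w(s)\ge1$ or $w(s,o)\ge1$, such that*
$$1+\sum_{o\in\mathcal{AF}(s)}w(s,o)\le w(s),$$
*and every successor $s'$ of $(s,o)$ has $w(s')=w(s,o)$.*

## 4 Theoretical Analysis

We bound the cost of planning from above (Sec. 4.1), prove a converse (Sec. 4.2), and then consider soft affordances (Sec. 4.3).

### 4.1 Planning Cost Bound

**Theorem 1** (Planning Cost). *There are an absolute constant $c$ and a planner with the following property. In every partial model, given $\varepsilon\in(0,1/2]$ and a number $N\ge\operatorname{size}(s_0)$, the planner is $\varepsilon$-optimal and has cost at most*
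$$(N/\varepsilon)^c.$$

**Corollary 1** (Planning Loss). *When this planner acts in the true SMDP, its expected return is at least that of the best policy using only affordable options, minus $\varepsilon+2K\zeta$.*

Both are proved in Appendix A.3. The comparison is with all closed-loop policies over affordable options, a class that can have infinite VC dimension. The planner is not told the shape of the tree or the sizes of its subtrees.

| Affordance structure | Size | Cost by Theorem 1 |
|---|---|---|
| $K$ decisions, each among at most $m\ge2$ options | $\le 2m^K$ | $m^{O(K)}\varepsilon^{-O(1)}$ |
| $H$ steps, at most $k\ge1$ interruptions, each switching to one of at most $m$ options | $\le (H+1)(emH/k)^k$ | $(emH/k)^{O(k)}\varepsilon^{-O(1)}$ |
| $K$ decisions, where a successor has two options with probability at most $\beta$ and otherwise one | $\le 3Ke^{\beta K}$ | $e^{O(\beta K)}(K/\varepsilon)^{O(1)}$ |

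**Table 1: Planning cost for some affordance structures.** In the second row, $k\le H$ and continuing the current option for one step counts as a choice. The planner therefore also optimizes the termination conditions. In every row the exponent of $1/\varepsilon$ is an absolute constant.

The main step is the following result, proved in Appendix A.2.

**Proposition 1** (Budgeted Models). *There are absolute constants $p,q$ such that, in every budgeted model and for every $\eta\in(0,1]$, the value $Q^*(s,o)$ can be estimated with root mean square error at most $\eta$ using at most $(2w(s,o))^q\,\eta^{-p}$ calls in expectation.*

To see the idea, always follow the option with the largest budget, and call the resulting path a *spine*. Deciding when to leave the spine is an optimal stopping problem whose payoffs are the values of smaller planning problems. These problems nest to depth $\log_2 w$. Even a fully polynomial stopping algorithm, used as a black box, would therefore give only $(w/\varepsilon)^{O(\log w)}$.

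We instead discard candidate exits in stages indexed by $r=\dots,256,16,4,2$. Stage $r$ uses a solution of the same problem at the coarser accuracy $r\varepsilon$. It inspects only exits whose budget is at most $w/r$, and it leaves $r^{O(1)}$ candidates. Because each index is the square of the next, all later stages together repeat the work of stage $r$ only $r^{O(1)}$ times. Each subproblem is thus repeated a number of times that is polynomial in how much coarser or smaller it is. This recursion has a polynomial solution.

### 4.2 Every Efficient Planner Yields an Affordance Set

In the next result the intents are exact, so any set of pairs is an affordance set.

**Theorem 2** (Converse). *Fix any SMDP. Suppose that some planner, allowed to use all options, is $\varepsilon$-optimal for every task at cost at most $R$. Then there is an affordance set of size at most $1+2K(R+1)/\varepsilon$, independent of the task, that lowers the optimal value of every task by at most $3\varepsilon$.*

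The proof is in Appendix A.4. Let $R^*(\varepsilon)$ be the least cost of planning $\varepsilon$-optimally for all tasks. Let $N^*(\varepsilon)$ be the least size of an affordance set that loses at most $\varepsilon$ on all tasks. In every environment, Theorems 1 and 2 give
$$N^*(3\varepsilon)\le 1+\frac{2K(R^*(\varepsilon)+1)}{\varepsilon},\qquad R^*(2\varepsilon)\le\Big(\frac{N^*(\varepsilon)}{\varepsilon}\Big)^{c}.$$
For arbitrary tasks, a well-chosen affordance set thus captures, up to a polynomial, all that a planner can gain from knowing the environment.

### 4.3 Soft Affordances

A learned affordance model produces scores, which Khetarpal et al. (2021) threshold to obtain a set. One can also normalize the scores into a distribution $\pi_0(\cdot\mid s)$ over options. Thresholding their product along the history gives the following guarantee (Appendix A.3).

**Corollary 2** (Thresholded Scores). *For any $M\ge1$ and $\varepsilon\in(0,1/2]$, a planner of cost $(KM/\varepsilon)^{O(1)}$ has expected return at least*
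$$\sup_\pi\ \mathbb E^\pi\Big[G\cdot\mathbf 1\Big\{\prod_t\pi_0(O_t\mid S_t)\ge 1/M\Big\}\Big]-\varepsilon .$$

It is tempting to assume only that a good randomized policy $\pi$ satisfies
$$\prod_t\frac{\pi(O_t\mid S_t)}{\pi_0(O_t\mid S_t)}\le M\quad\text{on every trajectory.}\tag{2}$$
In a deterministic model this is enough. If $\pi$ always earns return $1$, then $O(M\log(1/\varepsilon))$ rollouts of $\pi_0$ find a successful plan with probability $1-\varepsilon$. In stochastic models it is not enough.

**Theorem 3** (Lower Bound for Soft Affordances). *For all integers $k\ge1$ and $m\ge2$, there is an SMDP with two options per state and $K=16k^3m^4+1$ decisions, together with a family of tasks, such that:*

1. *in each task, some policy always earns return $1$ and satisfies (2) with uniform $\pi_0$ and $M=2(4k)^k$;*
2. *a planner that is $1/8$-optimal on all these tasks has cost at least $\frac12(m/2)^k$ on one of them.*

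The proof is in Appendix A.5. Taking $m=k^k$ gives a lower bound of $(KM)^{\Omega(\log M/\log\log M)}$ at constant accuracy. Condition (2) allows a policy to exert a slight influence at very many steps, and such influence is expensive to distinguish from luck.

## 5 Related Work

Khetarpal et al. (2020, 2021) bound the planning loss of affordance-based models in terms of the number of affordable pairs. Khetarpal et al. (2026) analyze how affordances accelerate the search for a successful sequence of intents. Theorem 1 gives a corresponding guarantee for closed-loop planning. Our use of scores as budgets comes from Levin tree search (Orseau et al., 2018), which applies to deterministic problems.

Trajectory trees identify a near-best policy in a class when their number grows with its VC dimension or log-cardinality (Kearns et al., 1999; Jia et al., 2023). We remove that factor for the class of all affordable policies. Sparse sampling needs no policy class but is exponential in the depth (Kearns et al., 2002). TrailBlazer obtains polynomial rates under finite branching or conditions on near-optimal nodes (Grill et al., 2016). Beck et al. (2023) obtain polynomial rates for discounted problems by multilevel Monte Carlo (Giles, 2008). The exponents in these results depend on the problem.

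The closest work on deep, thin trees concerns optimal stopping, which is the case of a single spine. For horizon $H$, Chen and Goldberg (2018) use $\exp(O(\varepsilon^{-2}))H^{O(1/\varepsilon)}$ simulations. AmaniHamedani et al. (2026) give an approximation scheme for Bayesian stopping whose exponent also grows with $1/\varepsilon$. Cetin et al. (2025) treat online packing with error proportional to the horizon. In these problems, decisions do not affect the underlying process.

Several of our tools are classical. Spines are the heavy paths of Sleator and Tarjan (1983). Subtracting a martingale from a stopping problem underlies the dual methods of Rogers (2002) and Haugh and Kogan (2004), and Andersen and Broadie (2004) build that martingale from a stopping rule. Repeatedly halving the error, with the previous solution as a control variate, follows Sidford et al. (2018).

## 6 Conclusions and Limitations

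We showed that planning with a temporally abstract partial model costs at most polynomially more than searching its affordable plans once. Any reduction in that search, whether it comes from options or from affordances, therefore improves the guarantee for stochastic planning in an arbitrarily large state space. The converse shows that this measure is the right one for arbitrary tasks.

**Limitations & Future Work.** The exponent produced by our proof is extremely large, so the planner is not practical. We do not know whether the dependence on $N$ can be made nearly linear. Theorem 2 allows tasks and affordances to depend on the history, and narrower task families can be easier. Finally, we take the intents and affordances as given.

## References

- AmaniHamedani, A., Aouad, A., Işık, S., Kesselheim, T., and Saberi, A. (2026). Bayesian optimal stopping: Invincible prophets and achievable philosophers. arXiv:2611.26829.
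- Andersen, L. and Broadie, M. (2004). Primal-dual simulation algorithm for pricing multidimensional American options. *Management Science*.
- Beck, C., Jentzen, A., Kleinberg, K., and Kruse, T. (2023). Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems. arXiv:2303.03390.
- Cetin, S., Chen, Y., and Goldberg, D. A. (2025). Online stochastic packing and combinatorial allocation with general correlations. arXiv:2508.13458.
- Chen, Y. and Goldberg, D. A. (2018). Beating the curse of dimensionality in options pricing and optimal stopping. arXiv:1807.02227.
- Gibson, J. J. (1977). The theory of affordances. In *Perceiving, Acting, and Knowing*.
- Giles, M. B. (2008). Multilevel Monte Carlo path simulation. *Operations Research*.
- Grill, J.-B., Valko, M., and Munos, R. (2016). Blazing the trails before beating the path: Sample-efficient Monte-Carlo planning. *NeurIPS*.
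- Haugh, M. B. and Kogan, L. (2004). Pricing American options: A duality approach. *Operations Research*.
- Jia, Z., Li, G., Rakhlin, A., Sekhari, A., and Srebro, N. (2023). When is agnostic reinforcement learning statistically tractable? *NeurIPS*.
- Kearns, M., Mansour, Y., and Ng, A. Y. (1999). Approximate planning in large POMDPs via reusable trajectories. *NeurIPS*.
- Kearns, M., Mansour, Y., and Ng, A. Y. (2002). A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*.
- Khetarpal, K., Ahmed, Z., Comanici, G., Abel, D., and Precup, D. (2020). What can I do here? A theory of affordances in reinforcement learning. *ICML*.
- Khetarpal, K., Ahmed, Z., Comanici, G., and Precup, D. (2021). Temporally abstract partial models. arXiv:2108.03213.
- Khetarpal, K., Comanici, G., Richens, J., Shar, J., Xia, F., Orseau, L., Faust, A., and Precup, D. (2026). Affordances enable partial world modeling with LLMs. arXiv:2602.10390.
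- Orseau, L., Lelis, L., Lattimore, T., and Weber, T. (2018). Single-agent policy tree search with guarantees. *NeurIPS*.
- Rogers, L. C. G. (2002). Monte Carlo valuation of American options. *Mathematical Finance*.
- Sidford, A., Wang, M., Wu, X., and Ye, Y. (2018). Variance reduced value iteration and faster algorithms for solving Markov decision processes. *SODA*.
- Sleator, D. D. and Tarjan, R. E. (1983). A data structure for dynamic trees. *Journal of Computer and System Sciences*.
- Sutton, R. S., Precup, D., and Singh, S. (1999). Between MDPs and semi-MDPs: A framework for temporal abstraction in reinforcement learning. *Artificial Intelligence*.

# Appendix

## A Proofs

### A.1 Lemmas and Remarks

This subsection concerns one stopping problem. A *run* $S_0,S_1,\dots$ is a Markov chain, whose kernel we denote by $P$. From any start, it visits at most $w+1$ states, at a cost of at most $w$ calls, and is then absorbed in a state $\dagger$. All functions and procedures return $0$ at $\dagger$. Stopping at $s$ pays $Z(s)\in[0,1]$. We do not observe $Z$, but we can estimate it. Put
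$$V=\max(Z,PV),\qquad \alpha=V-PV\ge0 .$$

Every procedure uses fresh randomness, so its output at $S_t$ is independent of the rest of the run given $S_t$. Stopping times may use such outputs up to the present, as well as independent coins. They are capped at the absorption time. The *delay* of a stopping time $\tau$ is
$$\operatorname{del}_s(\tau)=\mathbb E_s\sum_{t<\tau}\alpha(S_t)=V(s)-\mathbb E_sV(S_\tau).$$
For $g\ge0$, define
$$\|g\|_\rho=\sup\Big\{\mathbb E_s\sum_{t\le\tau}g(S_t)\ :\ s,\tau\text{ with }\operatorname{del}_s(\tau)\le\rho\Big\}.$$
This quantity is subadditive in $g$ and nondecreasing in $\rho$.

An *estimator* has *error* $\eta$ if its root mean square error is at most $\eta$ at every state. Its cost is the supremum over states of its expected number of calls.

A *test* $d$ is a randomized procedure that either fires or does not. We also write $d(s)$ for its firing probability. Let $\sigma_d$ and $\sigma_d^+$ be its first firing times among $t\ge0$ and $t\ge1$. If it makes $g(s)$ calls in expectation at $s$, put $\operatorname{cost}_\rho(d)=\|g\|_\rho$.

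**Remark 1.** *For every $g\ge0$, stopping time $\tau$ and test $b$,*
$$\mathbb E_s\sum_{t\le\tau}g(S_t)\le\max\Big(1,\frac{\operatorname{del}_s(\tau)}{\rho}\Big)\|g\|_\rho,\tag{3}$$
$$\|g\|_\rho\le(1+\|b\|_\rho)\,\sup_s\mathbb E_s\sum_{t\le\sigma_b}g(S_t).\tag{4}$$

*Proof.* For (3), if the delay exceeds $\rho$, use $\tau$ with probability $\rho/\operatorname{del}_s(\tau)$ and stop at time $0$ otherwise. For (4), run $b$ independently and cut the run after each firing. If $\tau$ has delay at most $\rho$, the expected number of pieces that start by time $\tau$ is at most $1+\|b\|_\rho$. Apply the Markov property at the start of each piece. ∎

A test $d$ is *$\rho$-prompt* if, for all $s$,
$$\operatorname{del}_s(\sigma_d)\le\rho\quad\text{and}\quad\mathbb E_s\sum_{t<\sigma_d}\alpha(S_t)^2\le\rho^2 .$$
The terms with $t=0$ give $(1-d)\alpha\le\rho$ and $(1-d)\alpha^2\le\rho^2$. To *double* a test is to run two independent copies and fire if either does.

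**Remark 2.** *If $\operatorname{del}_s(\sigma_d)\le\rho$ for all $s$, then the doubled test is $\rho$-prompt.*

*Proof.* Its first firing time satisfies $\sigma\le\sigma_d$. Since $(1-d)\alpha\le\rho$,
$$\mathbb E_s\sum_{t<\sigma}\alpha^2=\mathbb E_s\sum_{t\le\sigma}(1-d)^2\alpha^2\le\rho\,\mathbb E_s\sum_{t\le\sigma_d}(1-d)\alpha\le\rho^2.\qquad∎$$

Let $V^d$ be the optimal value when stopping is allowed only where $d$ fires, and put $C^d=PV^d$. Backward induction gives
$$V^d=C^d+d\,(Z-C^d)^+ .\tag{5}$$
This holds even if the stopping rule sees the internal randomness of $d$. An optimal rule stops at the first firing with $Z\ge C^d$.

We call $d$ *$e$-sufficient* if $V^d\ge V-e$ everywhere. In that case $PV-e\le C^d\le PV$. Moreover, the optimal rule has delay at most $e$, and hence so does $\sigma_d$.

**Definition 3** (Guide): *A $\rho$-guide consists of a test $b$ and estimators $\hat T,\hat W$, with means $T,W$, such that:*

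1. *$b$ is $\rho$-prompt and $\|b\|_\rho\le14$;*
2. *$\hat T$ estimates $V$ with error $\rho$;*
3. *$W(s)=\mathbb E_sT(S_{\sigma_b^+})$, and $\hat W$ has variance at most $\rho^2$.*

*Its cost is the sum of $\operatorname{cost}_\rho(b)$ and the costs of $\hat T$ and $\hat W$.*

Taking $b=\hat T=\hat W=0$ gives a $1$-guide of cost $0$. Every $\rho$-guide satisfies
$$W=P\big(bT+(1-b)W\big),\qquad PV-2\rho\le W\le PV+\rho .\tag{6}$$
In particular, $\hat W$ estimates $PV$ with error $3\rho$. The identity in (6) is exact, so a guide can be used at accuracies much finer than $\rho$.

**Lemma 1** (Integration). *Suppose we have a $\rho$-guide of cost $F$, a $\rho$-prompt test $d$, and an estimator $\hat f$ of $V$ with error $6\rho$ and mean $f$. Then $\mathbb E_sf(S_{\sigma_d^+})$ has an unbiased estimator with variance $O(\rho^2)$ and cost $O(w+F+\operatorname{cost}_\rho(d)+\operatorname{cost}(\hat f))$.*

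*Proof.* Simulate a run until $\sigma=\sigma_d^+$, drawing independent outcomes $B_t\in\{0,1\}$ of $b$ along it. Output
$$\hat W(s)+\big[\hat f-B_\sigma\hat T-(1-B_\sigma)\hat W\big](S_\sigma)-\sum_{1\le t<\sigma}B_t\,(\hat T-\hat W)(S_t).$$
By (6), $W(S_t)+\sum_{1\le i\le t}b(S_i)(T-W)(S_i)$ is a martingale. Optional stopping shows that the output is unbiased.

The first term has variance at most $\rho^2$. The bracket equals
$$(\hat f-V)-B_\sigma(\hat T-V)-(1-B_\sigma)(\hat W-PV)+(1-B_\sigma)\alpha .$$
Since $(1-b)\alpha^2\le\rho^2$, its root mean square is at most $11\rho$.

For the sum, put $\xi_t=B_t|\hat T-\hat W|(S_t)$. The difference $\hat T-\hat W$ estimates $\alpha$ with error $4\rho$. So, given $S_t$, the first two moments of $\xi_t$ are at most $\alpha+4\rho b$ and $2\alpha^2+32\rho^2b$. Promptness of $d$ and $\|b\|_\rho\le14$ give, from every start,
$$\mathbb E\sum_{t<\sigma_d}\xi_t\le57\rho,\qquad\mathbb E\sum_{t<\sigma_d}\xi_t^2\le450\rho^2 .$$
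Expand the square of the sum and apply the Markov property to the cross terms. Its second moment is at most $450\rho^2+2(57\rho)^2$.

After its first step the run has delay at most $\rho$. It therefore contains at most $14$ firings of $b$ in expectation, and the cost bound follows. ∎

The next lemma reduces the number of places at which stopping is considered. It never estimates a payoff in the exempt set $A$.

**Lemma 2** (Thinning). *Suppose we have a $\rho$-guide of cost $F$, an observable set of states $A$, and a test $d$ that vanishes on $A$. Assume that $\|d\|_\rho\le n$ with $n\ge1$, and that $d+\mathbf 1_A$ is $e$-sufficient with $e\le\rho$. For every integer $\lambda\ge20$ there is a test $d'$ that vanishes on $A$ and satisfies:*

1. *$d'+\mathbf 1_A$ is $(e+14\rho/\lambda)$-sufficient;*
2. *$\|d'\|_\rho\le135\lambda^2$;*
3. *$\operatorname{cost}_\rho(d')\le(n\lambda)^{O(1)}\big(w+F+\operatorname{cost}_\rho(d)+z\big)$, where $z$ is the cost of estimating $Z$ outside $A$ with error $\rho/(2\lambda(n+2))$.*

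*Proof.* Put $\eta=\rho/\lambda$, $\nu=\eta/(n+2)$ and $Y=Z-W+4\rho$. By (6), $Z-W\le\alpha+2\rho$.

*Construction.* To *score* a state, draw outcomes $B$ of $b$ and $D$ of $d$. If $D=1$, form an estimate $\hat Y$ of $Y$ with error $\nu$, using one estimate of $Z$ and an average of copies of $\hat W$. Write $\omega=|\hat Y-Y|$. The score is $X=\lfloor\hat Y^+/\eta\rfloor$ if $D=1$ and $B=0$, and it is $0$ otherwise.

At $s\notin A$, the test $d'$ scores $s$ and fires if $B=1$. If $X\ge1$, it simulates $\lambda$ runs from $s$. Each run scores its states from time $1$ until $b$ fires. The test fires if some run finds no score of at least $X$. In all other cases it does not fire.

Let $u_x(s)$ be the probability that one such run finds no score of at least $x$. It is nondecreasing in $x$.

*Bounding the number of firings.* Given $X_t\ge1$, the test fires with probability at most $\lambda u_{X_t}(S_t)$. For $t<\sigma_b$, the number $u_{X_t}(S_t)$ is also the conditional probability that $X_t$ exceeds every later score before $\sigma_b$. Positive scores with that property are distinct integers. Hence the expected number of firings before $\sigma_b$ is at most $\lambda\,\mathbb E\max_{t<\sigma_b}X_t$. Now
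$$\eta\,\mathbb E\max_{t<\sigma_b}X_t\le6\rho+\mathbb E\sum_{t<\sigma_b}\alpha(S_t)+\mathbb E\sum_{t\le\sigma_b}D_t\omega_t\le7\rho+n\nu\le8\rho .$$
By (4), $\|d'\|_\rho\le15(8\lambda^2+1)\le135\lambda^2$.

*Waiting for a firing.* Fix $x\ge1$ and suppose that the current state has score at least $x$. Consider the event that, now or later but before $b$ next fires, $d'$ fires at a state with score at least $x$. We claim that this event fails with probability at most $1/(\lambda+1)$.

Write $u=u_x(s)$. The test stays silent now with probability at most $(1-u)^\lambda$. Independently, the run reaches another score of at least $x$ with probability $1-u$. By backward induction, the failure probability is at most
$$(1-u)^\lambda\Big(u+\frac{1-u}{\lambda+1}\Big)=\frac{(1-u)^\lambda(1+\lambda u)}{\lambda+1}\le\frac1{\lambda+1}.$$

*Sufficiency.* Let $e'=\sup_s(V-V^{d'+\mathbf 1_A})(s)$. We construct a rule that is allowed under $d'+\mathbf 1_A$. Let $\tau$ be the optimal rule for $d+\mathbf 1_A$, computed from the outcomes $D_t$. If $S_\tau\in A\cup\{\dagger\}$ or $B_\tau=1$, stop at $\tau$. Otherwise, wait for the first time $\tau'\ge\tau$ at which one of the following occurs.

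- *Success:* $X_{\tau'}\ge X_\tau\ge1$ and $d'$ fires. Stop.
- *Failure:* $b$ fires or the run is absorbed. Stopping is allowed here. Acting optimally from now on earns at least $V(S_{\tau'})-e'\ge T(S_{\tau'})-\rho-e'$.

At $S_\tau$ we have $Z\ge PV-e\ge W-2\rho$, so $Y\ge2\rho$. Thus $X_\tau=0$ requires $\omega_\tau>\rho$, which has probability at most $\nu/\rho\le1/\lambda$. Together with the claim, this bounds the failure probability by $2/\lambda$, conditionally on $S_\tau$ and $B_\tau=0$.

Let $U=W(S_{\tau'})$ on success and $U=T(S_{\tau'})$ on failure. By (6) and optional stopping, $U$ has conditional mean $W(S_\tau)$. We may therefore compare our payoff with $U+(Z-W)(S_\tau)$ in place of $Z(S_\tau)$.

- On success, the shortfall is $Y(S_\tau)-Y(S_{\tau'})\le\eta+\omega_\tau+\omega_{\tau'}$. Bound $\omega_{\tau'}$ by the sum of all errors from $\tau$ to the next firing of $b$. The expected contribution is at most $\eta+(n+2)\nu=2\eta$.
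- On failure, the shortfall is at most $\alpha(S_\tau)+3\rho+e'$. We wait only if $B_\tau=0$, and $(1-b)\alpha\le\rho$. The expected contribution is at most $(2/\lambda)(4\rho+e')$.

Hence $e'\le e+10\eta+2e'/\lambda$. Since $e\le\rho$ and $\lambda\ge20$, this gives $e'\le2\rho$, and then $e'\le e+14\eta$.

*Cost.* Along a run of delay at most $\rho$, simulating and scoring cost at most
$$\Lambda=w+F+\operatorname{cost}_\rho(d)+n\big(z+\lceil4\rho^2/\nu^2\rceil F\big).$$
Such a run launches at most $n\lambda$ auxiliary runs in expectation. Each has delay at most $\rho$ after its first step, so it also costs at most $\Lambda$. The total is at most $(1+n\lambda)\Lambda$. ∎

**Lemma 3** (Refinement). *Let $\rho=2\varepsilon$. Suppose we have a $\rho$-guide of cost $F$ and an $(\varepsilon/4)$-sufficient test $d$ with $\|d\|_\rho\le n_0$, where $n_0\ge1$. Then there is an $\varepsilon$-guide of cost $O(w+F+\operatorname{cost}_\rho(d)+z)$, where $z$ is the cost of estimating $Z$ with error $\gamma\varepsilon$. Both $\gamma>0$ and the implied constant depend only on $n_0$.*

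*Proof.* Double $d$. It remains $(\varepsilon/4)$-sufficient, it is $\rho$-prompt by Remark 2, and $\|d\|_\rho\le n:=2n_0$. Put $\nu=\varepsilon/(4n)$.

*Estimating $C^d$.* Away from $\dagger$, define
$$C_0=W-2\rho,\qquad C_{i+1}(s)=\mathbb E_s\max(Z,C_i)(S_{\sigma_d^+}).$$
The function $C^d$ is a fixed point of this monotone, nonexpansive iteration. By (6), $0\le C^d-C_0\le4\rho$, so the same holds for every $C_i$.

The value $C_i$ is attained by stopping optimally among the next $i$ firings, with payoff $C_0$ for passing the last of them. The optimal rule for $d$ has delay at most $\rho$, so it passes $i$ firings with probability at most $n/i$. Therefore
$$0\le C^d-C_i\le4\rho n/i .$$

Choose an integer $I$ and $\theta=\gamma\varepsilon$, with $I$ and $\gamma$ depending only on $n$, such that $4\rho n/I+(2I+2)\theta\le\nu$. Let $\hat Z$ have error $\theta$. We build estimators $\hat C_i$ of $C_i$ with error $(2i+1)\theta$.

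For $i=0$, average copies of $\hat W-2\rho$. Given $\hat C_i$, put $\hat f=\max(\hat Z,\hat C_i)$. It estimates $\max(Z,C_i)$ with error $(2i+2)\theta$, and hence $V$ with error $6\rho$. Let $\hat C_{i+1}$ average enough copies of the estimator of Lemma 1 to have standard deviation at most $\theta$. Its error is at most $(2i+3)\theta$.

The depth $I$ and all numbers of copies depend only on $n$. Thus $\hat C=\hat C_I$ has cost of the stated order. The error of $\hat C$ for $C^d$ and the error of $\hat Z$ sum to at most $\nu$.

*The new test.* Put $a=(Z-C^d)^+$ and $\hat a=(\hat Z-\hat C)^+$, so that $\mathbb E|\hat a-a|\le\nu$. The test $b'$ first runs $d$. If $d$ fires, then $b'$ fires with probability $\hat p=\min(1,4\hat a/\varepsilon)$. Hence $b'\le4d(a+\nu)/\varepsilon$.

If $\tau$ has delay at most $\varepsilon$, then (5) gives
$$\mathbb E_s\sum_{t<\tau}(da)(S_t)=V^d(s)-\mathbb E_sV^d(S_\tau)\le\tfrac54\varepsilon .$$
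Counting the term at $\tau$ separately, we obtain $\|b'\|_\varepsilon\le1+5+4n\nu/\varepsilon=7$.

Let $\sigma=\sigma_{b'}$, and let $D_t$ be the outcome of $d$ inside $b'$. By (5), $C^d(S_t)+\sum_{i\le t}D_ia(S_i)$ is a martingale with mean $V^d(s)$. Since $C^d+a\le V$,
$$\operatorname{del}_s(\sigma)\le\frac\varepsilon4+\mathbb E_s\sum_{t<\sigma}D_ta(S_t)=\frac\varepsilon4+\mathbb E_s\sum_{t\le\sigma}D_t(1-\hat p_t)a(S_t).$$
We have $(1-\hat p)a\le\varepsilon\hat p/4+|\hat a-a|$ and $\mathbb E_s\sum_{t\le\sigma}D_t\hat p_t\le1$. By (3),
$$\operatorname{del}_s(\sigma)\le\frac\varepsilon2+\frac\varepsilon4\max\Big(1,\frac{\operatorname{del}_s(\sigma)}{2\varepsilon}\Big).$$
It follows that $\operatorname{del}_s(\sigma)\le\varepsilon$. Let $b''$ be the doubled $b'$. It is $\varepsilon$-prompt, and $\|b''\|_\varepsilon\le14$. It evaluates $\hat a$ only where $d$ fires, so its cost has the stated order.

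*The new estimators.* The estimator $\hat T'=\max(\hat Z,\hat C)$ of $V$ has error $\varepsilon/4+\nu\le\varepsilon$. Apply Lemma 1 to the old guide, the test $b''$ and $\hat f=\hat T'$. Let $\hat W'$ average a constant number of copies, so that its variance is at most $\varepsilon^2$. Then $(b'',\hat T',\hat W')$ is an $\varepsilon$-guide. ∎

### A.2 Proof of Proposition 1

Let $w$ be the budget of the pair to be evaluated. We use induction on $\lfloor\log_2w\rfloor$, so the claim may be assumed for all budgets of at most $w/2$. There are no such budgets when $w<2$.

**The spine.** At each state, call one option of largest budget *heavy* and the others *light*. A run starts at a dummy state, executes the given pair, and then follows heavy options. It is absorbed after a state with no option.

Let $Z(s)$ be the return if $s$ is final, and otherwise the largest value $Q^*(s,o)$ of a light option. Put $Z=0$ at the dummy state and at non-final states with no light option. Then $V=V^*$ along the spine, and the value we seek is $PV$ at the dummy state.

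Let $\ell(s)$ be the total budget of the light options at $s$. By Definition 2, every run visits at most $w+1$ states and satisfies $\sum_t\ell(S_t)\le w$. Every light option has budget at most $w/2$.

**Classes.** Put $r_j=2^{2^j}$, and let $J$ be the least index with $r_J\ge w+1$. Then $r_J\le(2w)^2$. The *class* of $s$ is the least $j<J$ with $\ell(s)>w/r_j^2$, or $J$ if there is no such $j$. Two facts follow.

- A run contains at most $r_j^2$ states of class $j$.
- At a state of class at least $j$, every light option has budget at most $w/r_j$.

To estimate $Z(s)$ with error $\nu\le1$, estimate the value of each light option with error $\nu\,w(s,o)/\ell(s)$ and take the maximum. At states of class at least $j$, the induction hypothesis bounds the cost by
$$\sum_{o\text{ light}}(2w(s,o))^q\Big(\frac{\ell(s)}{\nu\,w(s,o)}\Big)^p\le(2w)^q\,\nu^{-p}\,r_j^{-(q-p-1)}=:z_j(\nu).\tag{7}$$

**Constructing the guides.** We build $\varepsilon$-guides for $\varepsilon=1,\frac12,\frac14,\dots$ in turn. Write $F(\varepsilon)$ for their costs, with $F(1)=0$. Fix $\varepsilon\le1/2$ and put
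$$\rho_j=\min(1,\varepsilon r_j),\qquad\lambda_j=64r_j^2,\qquad A_j=\{\text{states of class}<j\}.$$
A $\rho_j$-guide is already available for every $j$.

Start from $d_{J+1}=0$. Since $A_{J+1}$ contains all states, $d_{J+1}+\mathbf 1_{A_{J+1}}$ is $0$-sufficient. For $j=J,\dots,0$, apply Lemma 2 with the $\rho_j$-guide, the exempt set $A_j$, the parameter $\lambda_j$, and the test
$$d=d_{j+1}+\mathbf 1\{\text{class}=j\}.$$
Call the result $d_j$.

The hypotheses of the lemma hold at each stage. Indeed, $\|d\|_{\rho_j}\le135\lambda_{j+1}^2+r_j^2=r_j^{O(1)}$. Also, the total loss in sufficiency is at most
$$\sum_j\frac{14\rho_j}{\lambda_j}\le\frac{14\varepsilon}{64}\sum_j\frac1{r_j}\le\frac\varepsilon4 .$$
Since $A_0$ is empty, $d_0$ is $(\varepsilon/4)$-sufficient. Moreover, $\|d_0\|_{2\varepsilon}\le135\cdot256^2$, an absolute constant. Lemma 3 now gives an $\varepsilon$-guide.

**The cost recursion.** Put $\Gamma_j=\operatorname{cost}_{\rho_j}(d_j)$. Lemmas 2 and 3 give an absolute constant $c_1$, independent of $p$ and $q$, such that
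$$\Gamma_j\le r_j^{c_1}(\Gamma_{j+1}+E_j),\qquad F(\varepsilon)\le2^{c_1}(\Gamma_0+E_0),$$
where $E_j=F(\rho_j)+w+z_j(\varepsilon r_j^{-c_1})$ and $\Gamma_{J+1}=0$. Because $\prod_{i\le j}r_i\le r_j^2$, unrolling gives, with $c_2=3c_1+1$,
$$F(\varepsilon)\le\sum_{j=0}^Jr_j^{c_2}\Big(F(\rho_j)+w+z_j(\varepsilon r_j^{-c_1})\Big).\tag{8}$$

Set $p=c_2+2$ and $\Phi=6^{-p}(2w)^q$. We prove $F(\varepsilon)\le\Phi\varepsilon^{-p}$ by induction on $\log_2(1/\varepsilon)$, bounding the three parts of (8) separately.

*Coarser guides.* Either $\rho_j=\varepsilon r_j$ or $F(\rho_j)=0$. These terms therefore total at most $\Phi\varepsilon^{-p}\sum_jr_j^{-2}\le\Phi\varepsilon^{-p}/3$.

*Runs.* These terms total at most $2w\,r_J^{c_2}\le(2w)^{2c_2+1}$. Since $2w\ge2$, this is at most $\Phi/3$ when $q$ is a large enough absolute constant.

*Light options.* By (7), these terms total at most
$$(2w)^q\varepsilon^{-p}\sum_{j\ge0}r_j^{\,c_2+c_1p+p+1-q}.$$
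The sum tends to $0$ as $q$ grows. For a large enough absolute constant $q$, the total is at most $\Phi\varepsilon^{-p}/3$.

This proves the bound on $F$. Finally, take a power of two $\varepsilon\in(\eta/6,\eta/3]$ and evaluate the $\varepsilon$-guide's $\hat W$ at the dummy state. Its error is at most $3\varepsilon\le\eta$, and its cost is at most $\Phi\varepsilon^{-p}\le(2w)^q\eta^{-p}$. ∎

### A.3 Proofs of Theorem 1 and Its Corollaries

**Acting in a budgeted model.** Let $w_0$ be the budget of the start state. At each decision, estimate every option value with error $\varepsilon/(2w_0^2)$ and choose the largest estimate. There are at most $w_0$ options, so each decision loses at most $\varepsilon/w_0$ in expectation. There are at most $w_0$ decisions. By Proposition 1, this planner is $\varepsilon$-optimal at cost $(w_0/\varepsilon)^{O(1)}$.

**Budgets from scores.** Given distributions $\pi_0(\cdot\mid s)$, set
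$$w(s,o)=(w(s)-1)\,\pi_0(o\mid s)$$
and delete the options with $w(s,o)<1$. The result is a budgeted model. If every option at a state is deleted, the agent continues with arbitrary affordable options and earns at least $0$. Induction along a trajectory gives
$$w(S_t)\ge w_0\prod_{i<t}\pi_0(O_i\mid S_i)-t .\tag{9}$$

**Proof of Corollary 2.** Take $w_0=M(K+1)$. By (9), every trajectory whose product of scores is at least $1/M$ survives. ∎

**Proof of Theorem 1.** We construct suitable scores by simulation. Tree sizes can have heavy tails, so we use a bounded substitute for them. Put $L=N/\varepsilon$ and $\delta=L^{-2}$, and define
$$u(s)=1-\mathbb E(1-\delta)^{|\mathcal T(s)|},\qquad u(s,o)=\mathbb E_{s'\sim P_I(\cdot\mid s,o)}u(s').$$
Then
$$\delta\le u(s)\le\delta\operatorname{size}(s),\qquad1-u(s)=(1-\delta)\prod_{o\in\mathcal{AF}(s)}\big(1-u(s,o)\big).\tag{10}$$

To sample a bit with mean $u(s,o)$, grow the subtree below $(s,o)$ one node at a time. Toss a coin with probability $\delta$ of heads at each node. Return $1$ at the first head, and $0$ if the subtree is exhausted. This takes at most $1/\delta$ calls in expectation.

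Let $\hat u(s,o)$ be the average of $\lceil L^7\rceil$ such bits. By Chebyshev's inequality, its relative error exceeds $1/L$ with probability at most $L^{-3}\le\varepsilon/L^2$.

Whenever a state $s$ is generated, compute these estimates and record them as part of the state. Put $\pi_0(o\mid s)\propto\hat u(s,o)$, or take $\pi_0$ uniform if all estimates vanish. If $|\mathcal{AF}(s)|>L$, skip this step and delete all options. Take $w_0=21L^2$. We obtain a budgeted model, each call to which costs $L^{O(1)}$ original calls in expectation.

It remains to show that little value is lost. Follow an optimal policy of the partial model. Each of the following three conditions fails with probability at most $\varepsilon$ while the preceding ones hold.

1. *For all $t$, $\operatorname{size}(S_t)+t\le L$.* By (1), this process is a nonnegative supermartingale starting at no more than $N$, so the maximal inequality applies. Under this condition there are at most $L-1$ decisions, each among at most $L$ options, and $u(S_t)\le1/L$.
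2. *All estimates along the trajectory have relative error at most $1/L$.* This is a union bound over at most $L^2$ estimates.
3. *For all $t$, $\prod_{i<t}u(S_i)/u(S_i,O_i)\le L$.* This product times $u(S_t)$ is a nonnegative martingale starting at no more than $\delta N$, and $u(S_t)\ge\delta$.

Suppose that all three hold. By (10), at every state of the trajectory,
$$\sum_ou(s,o)\le-\log(1-u(s))\le\frac{u(s)}{1-1/L}.$$
Hence $\pi_0(o\mid s)\ge(1-1/L)^3\,u(s,o)/u(s)$, and
$$\prod_{i<t}\pi_0(O_i\mid S_i)\ge\frac{(1-1/L)^{3(L-1)}}{L}\ge\frac1{21L}.$$
By (9), $w(S_t)\ge L-t\ge1$. So no option on the trajectory is deleted.

The budgeted model therefore has value at least $V^*(s_0)-3\varepsilon$, on average over the estimates recorded at $s_0$. Acting in it as above is $4\varepsilon$-optimal at cost $L^{O(1)}$. Replace $\varepsilon$ by $\varepsilon/4$. Since $N/\varepsilon\ge2$, constant factors can be absorbed in the exponent. ∎

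**Proof of Corollary 1.** For any randomized policy over affordable options, couple its episodes under $P$ and $P_I$ one option at a time. They differ with probability at most $K\zeta$, so their expected returns differ by at most $K\zeta$. Apply this to the planner and to the comparison policy. ∎

### A.4 Proof of Theorem 2

**Final states that the planner inspects.** For a final state $x$, let $\mu(x)$ be the product of the transition probabilities along its history. Let $h(x)$ be the probability that the planner, on the task $G=0$, ever produces $x$, either in a call or in the real episode. Then $\sum_xh(x)\le R+1$. Put
$$\mathcal X=\{x:h(x)\ge\mu(x)/2\},\qquad\text{so that}\qquad\sum_{x\in\mathcal X}\mu(x)\le2(R+1).$$

Let $\pi$ be a deterministic policy, and let $v$ be its probability of ending outside $\mathcal X$. Consider the task that pays $1$ at the final states outside $\mathcal X$ that are consistent with $\pi$, and $0$ elsewhere. The policy $\pi$ earns $v$, which is the total $\mu$-weight of these states.

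The planner behaves as it does on the zero task until it produces one of these states. Its expected return is therefore at most their total $h$-weight, which is at most $v/2$. Since it is $\varepsilon$-optimal, $v\le2\varepsilon$.

**The affordance set.** Let $g(s)$ be the expected number of nodes in $\mathcal X$ in a trajectory tree from $s$ that uses all options. Put $g(s,o)=\mathbb E[g(s')\mid s,o]$. At non-final states, $g(s)=\sum_og(s,o)$. Also, $g(s_0)=\sum_{x\in\mathcal X}\mu(x)\le2(R+1)$.

Put $\pi_0(o\mid s)=g(s,o)/g(s)$, with $0/0=0$, and $M=2(R+1)/\varepsilon$. Declare $(s,o)$ affordable if the product of $\pi_0$ along the history, including $o$, is at least $1/M$. At each depth of a trajectory tree these products sum to at most $1$. So the affordable tree always has at most $1+KM$ nodes.

Under any deterministic policy, the process $g(S_t)/\prod_{i<t}\pi_0(O_i\mid S_i)$, set to $0$ once $g$ vanishes, is a nonnegative supermartingale. At a final state in $\mathcal X$ it equals the reciprocal of the product. By Markov's inequality, the policy ends in $\mathcal X$ with a product below $1/M$ with probability at most $\varepsilon$.

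Thus every deterministic policy uses only affordable options with probability at least $1-3\varepsilon$. Apply this to an optimal policy of each task. ∎

### A.5 Proof of Theorem 3

Put $n=16k^2m^4$, and let $\Sigma$ be binomial with parameters $n$ and $1/2$. Let $a$ be the least integer with $\Pr(\Sigma>a)\le1/(2k)$. Every value of $\Sigma$ has probability at most $n^{-1/2}$, so
$$\Pr(\Sigma\ge a+m^2)\ge\frac1{2k}-\frac{m^2}{\sqrt n}=\frac1{4k}.\tag{11}$$

**Construction.** A *block* is a tree of depth $n$. At each of its steps the agent chooses $o\in\{\pm1\}$, and the environment then draws a fair sign $y$. The leaves of a block are its *exits*. The first decision of an episode chooses between two blocks. Each exit starts a new block, until $k$ blocks have been traversed.

A task is determined by three kinds of independent hidden variables:

- a fair bit $\theta$;
- a fair sign $h(s)$ at every internal node of every block;
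- a uniform number $\xi\in\{1,\dots,m^2\}$ at every exit.

Each block has a type. The two first blocks have types $\theta$ and $1-\theta$. In a block of type $1$, a step from $s$ earns a point if $o=h(s)$. In a block of type $0$, it earns a point if $y=h(s)$. An exit reached with at least $a+\xi$ points in its block has type $1$, and otherwise it has type $0$. The next block inherits the type of the exit. The return is the type of the last exit. Points and types are otherwise unobserved.

**Values.** In a block of type $1$, uniform play makes the points independent fair bits, which the agent controls. A policy that knows the task can generate them conditioned on their sum being at least $a+m^2$. It then always exits with type $1$. By (11), its likelihood ratio within the block is at most $4k$. Choosing the first block of type $1$ contributes a factor of $2$. This proves item 1.

In a block of type $0$, the number of points is distributed as $\Sigma$ under every policy. Its exit therefore has type $1$ with probability at most $1/(2k)$. By a union bound over the $k$ blocks, choosing the first block of type $0$ gives expected return at most $1/2$.

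**Revealing the task lazily.** Draw the task at random. We determine the type of an exit only when it is requested, and we remember all answers. A call by the planner makes at most one request, to an exit of a last block.

Consider the $i$-th distinct exit requested in some block. For $i>1$, its path leaves the union of the earlier paths along one edge, which we call a *fork edge*. The signs $h$ below that edge have not been used. Under either type of the block, the points on the remaining edges are therefore fair bits, independent of everything revealed so far and of all variables outside the block. Reveal these points and the exit's $\xi$. For $i=1$, do this along the whole path.

The path contains at most $i-1$ fork edges, and only their points are unknown. Hence the revealed information determines the answer except with probability at most $(i-1)/m^2$ over $\xi$.

If the answer is not determined, the block *asks* for its own type. This is a request to an exit of its parent block or, for a first block, a request for $\theta$. The type and the revealed points determine all signs on the requested paths, and so all points on fork edges. A block therefore asks at most once.

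**Counting requests.** If a block receives $I$ distinct requests, then
$$\Pr(\text{the block asks})\le\Pr(I>m)+\sum_{i\le m}\Pr(I\ge i)\,\frac{i-1}{m^2}\le\frac2m\,\mathbb E I .$$
Sum this over the blocks at each of the $k$ levels. A planner of cost at most $R$ causes $\theta$ to be requested before its first real decision with probability $\phi\le R(2/m)^k$.

Until that request, everything the planner has seen is independent of $\theta$. It therefore chooses the block of type $0$ with probability at least $(1-\phi)/2$. Its expected loss is at least $(1-\phi)/4$. If it is $1/8$-optimal on every task, then $\phi\ge1/2$, and so $R\ge\frac12(m/2)^k$. ∎
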